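# The Cryptographic Price of Machine-Independent Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Kleinberg and Pabbaraju showed that every countable collection of languages becomes identifiable in the limit once examples carry traces that depend only on the language, and not on a machine recognizing it. Traces that follow a machine are known to do more: they can make learning computationally efficient. We ask whether machine-independent traces can do this too, when a polynomial-time annotator has to compute them from a machine.

Assuming one-way functions, we answer this question for languages given by Boolean circuits. If equivalent circuits must receive identical traces, no annotator allows even weak learning. If their traces need only be computationally indistinguishable, an annotator allowing weak learning exists *if and only if indistinguishability obfuscation exists*. In that case, one bit per example and a public random string suffice for exact identification, from polynomially many positive examples chosen independently of the annotator's coins. Our main tool turns an obfuscator that barely beats random guessing into an exact one, using only one-way functions and with only a polynomial loss in security.

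Assuming also the randomized Exponential Time Hypothesis, identical traces do not help with generation either: in the worst case, a generator does essentially no better than to mix polynomially many memorized strings with random guesses. Under standard assumptions on logarithmic-depth cryptography, our learning results hold already for regular languages given by nondeterministic automata. For deterministic automata, identical traces suffice unconditionally.

## 1 Introduction

Annotated text is often easier to learn from than raw text, and a recent line of work studies this effect in the model of Gold (1967). There, a learner sees the strings of an unknown language and must eventually name it. Without annotations the task is impossible even for regular languages. It becomes possible for very general classes when each string comes with the computation of a machine that accepts it (Peng et al., 2026).

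Charikar, Kleinberg and Pabbaraju (2026a) pointed out that real annotations, such as comments in code, are not transcripts of a machine. They proposed *trace colorings*, in which every prefix of a string gets a color determined by the language alone. They proved that coloring a prefix by its number of legal continuations makes every countable collection identifiable in the limit. Thus, when computation is free, nothing is lost by forgetting the machine.

**Efficient traces.** Much of the benefit of annotation, however, is computational. Polynomial-time computations are learnable in polynomial time from a step-by-step chain of thought (Malach, 2024; Joshi et al., 2025), while learning them from inputs and outputs is cryptographically hard. These chains of thought expose the machine completely. Can a trace keep this benefit and still be a property of the language?

The question is interesting only if the annotator is efficient too. An unbounded annotator could find the smallest machine for the language and spell it out. A realistic annotator holds *some* machine, and has limited time to produce traces that do not depend on which one it holds.

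**The present work: Two kinds of independence.** We consider two readings of this requirement. Under *strict* independence, equivalent machines produce the same traces. This is the notion of Charikar et al., and their coloring is an example, computable in polynomial time from a nondeterministic automaton. Under *computational* independence, equivalent machines produce traces that no efficient observer can tell apart.

Assuming one-way functions, we show that strictly independent traces cannot make circuits efficiently learnable, whatever their palette. Computationally independent traces can do so precisely when indistinguishability obfuscation (iO) exists.

**From prediction to obfuscation.** It is easy to see why obfuscation suffices: the annotator obfuscates its machine and encodes the result in the colors. The converse is the main point. A learner may be right on only 51% of the strings, and it has no evident reason to preserve behavior that occurs on an exponentially small fraction of them. An obfuscator must preserve everything. We show that independence itself prevents the learner from discarding suitably hidden rare behavior, even though its examples never display that behavior.

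### 1.1 Main Results

To speak of polynomial time, we treat one string length at a time. A *machine* $M$ is a Boolean circuit or a finite automaton with language $L(M)\subseteq\{0,1\}^n$, and $M(x)$ is the indicator of $x\in L(M)$. Two machines are *equivalent* if they have the same $n$ and the same language. A parameter $\lambda\ge n$ bounds the size of the machine and serves as the security parameter. All algorithms receive $\lambda$ and $n$ in unary. Cryptographic security is always against polynomial-size circuits.

An *annotator* is a polynomial-time algorithm that takes $M$, a public random string $\rho$, a private random string $\sigma$, and a prefix $x\in\{0,1\}^{\le n}$, and returns a color $c_M(x)$. The same $\rho,\sigma$ are used for all $x$, and a color may be any string. We call the annotator

- *strictly independent* if, for equivalent $M,M'$ of size at most $\lambda$, the functions $c_M$ and $c_{M'}$ obtained from the same $\rho,\sigma$ are equal except with negligible probability;
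- *computationally independent* if, for such $M,M'$, no polynomial-size distinguisher given $\rho$ can tell oracle access to $c_M$ from oracle access to $c_{M'}$ with non-negligible advantage.

Learners run in probabilistic polynomial time and receive $\rho$. We consider one very weak goal and one very strong goal.

- *Weak learning.* The learner gets samples from a distribution $\mathcal D$ and may query both $M(\cdot)$ and $c_M(\cdot)$. It must output a circuit $h$ with $\Pr[h(y)=M(y)]\ge \frac12+\frac1{p(\lambda)}$, for a fixed polynomial $p$. The probability is over $y\sim\mathcal D$ and all coins. For circuits we require this only for uniform $\mathcal D$. For automata we require it for every $\mathcal D$.
- *Exact identification.* There is a polynomial $T$ with the following property. Let $S\subseteq L(M)$ be any set of at least $\min(T(\lambda),|L(M)|)$ strings, chosen independently of $\rho,\sigma$. From the pairs $(x,c_M(x))$ for $x\in S$, the learner outputs a circuit for $L(M)$, except with negligible probability.

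An *obfuscator* is a probabilistic polynomial-time map from machines to circuits. It is *strictly independent* if equivalent machines of size at most $\lambda$ give the same output on the same coins, except with negligible probability. It is *computationally independent* if they give computationally indistinguishable outputs. It is *exact* if its output is equivalent to its input except with negligible probability. It is *approximate* if its output agrees with its input on a uniform string with probability at least $\frac12+\frac1{p(\lambda)}$, over the string and the coins. An exact, computationally independent obfuscator for circuits is an *iO* (Barak et al., 2001; Garg et al., 2013).

**Theorem 1 (Traces and Obfuscation).** *Assume that one-way functions exist. The following are equivalent.*

1. *Some computationally independent annotator makes circuits weakly learnable.*
2. *iO exists.*
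3. *Some computationally independent annotator with two colors makes circuits exactly identifiable.*

In particular, such traces exist under the assumptions from which Jain, Lin and Sahai (2021) construct iO. The theorem rests on the following lemma.

**Lemma 2 (Exactness Lemma).** *Assume that one-way functions exist. If circuits have a computationally independent approximate obfuscator, they have a computationally independent exact obfuscator. The same holds with strict independence in both places.*

The lemma needs only polynomial security, for both the obfuscator and the one-way function. Its strict version rules out traces that are functions of the language.

**Corollary 3 (No Weak Learning from Strict Traces).** *If one-way functions exist, no strictly independent annotator makes circuits weakly learnable.*

Generation can be far easier than identification (Kleinberg and Mullainathan, 2024), so one might hope that strict traces at least help with it. Suppose that the learner has the same access as a weak learner, but outputs a circuit $G$ that samples $n$-bit strings. Let $\mathrm{hall}(G)$ be the probability that a sample lies outside $L(M)$. Let $\mathrm{top}_t(G)$ be the total probability of the $t$ likeliest samples.

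If $L(M)$ contains half of all strings, a learner can replay known members with probability $\tau$ and guess otherwise. Its hallucination rate is then $(1-\tau)/2$. No strict trace improves on this trade-off.

**Theorem 4 (Replay or Hallucinate).** *Assume one-way functions and the randomized Exponential Time Hypothesis. Fix a strictly independent annotator for circuits, a learner, and a constant $\gamma>0$. There is an integer $a$ such that, for infinitely many $\lambda$, some circuit of size at most $\lambda$ on $n=\lambda^{\Omega(1)}$ inputs accepts exactly half of all strings and satisfies*
$$\mathbb E[\mathrm{hall}(G)]\ \ge\ \frac{1-\mathbb E[\mathrm{top}_{\lambda^a}(G)]}{2}-\gamma .$$

Finally, the obstacle to learning appears already among regular languages, where it separates deterministic automata (DFAs) from nondeterministic ones (NFAs).

**Theorem 5 (Regular Languages).**

1. *Some strictly independent annotator with two colors makes DFAs exactly identifiable.*
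2. *If puncturable pseudorandom functions in $\mathsf{NC}^1$ exist, no strictly independent annotator makes NFAs weakly learnable.*
3. *If, in addition, there is a perfectly correct leveled fully homomorphic encryption scheme with decryption in $\mathsf{NC}^1$, then Theorem 1 holds with NFAs in place of circuits in statements 1 and 3.*

### 1.2 Related Work

Two later papers reduce the palette of Charikar et al. (2026a) for infinite languages. Charikar et al. (2026b) need only one bit at the end of each string, through a nonconstructive coloring. Mehrotra et al. (2026) use two colors per prefix and bound the number of distinct examples independently of their order. These results are information-theoretic.

Bhattamishra et al. (2026) prove computational hardness for one machine-independent annotation, the next-symbol labels, even for DFAs. Our lower bounds apply to all efficient strict annotators at once, and Theorem 5 shows that no bound of this generality holds for DFAs. For machine-dependent chains of thought, see also Doron-Arad et al. (2026) on online learning, and Joshi et al. (2026) on hardness when the chains come from several machines.

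Bitansky and Vaikuntanathan (2016) first converted approximate obfuscation into exact obfuscation, and Ananth, Jain and Sahai (2017) weakened the additional assumptions. These conversions start from subexponentially secure obfuscation, so they do not give Theorem 1. We are not aware of an earlier conversion with polynomial loss.

Our proof combines two existing ideas. The first is the *hidden sparse trigger* of Sahai and Waters (2014), introduced for deniable encryption. We use their encoding and their way of puncturing it, but to prove correctness rather than secrecy. The second is due to Brakerski, Brzuska and Fleischhacker (2016). They flip a puncturable pseudorandom function at a point concealed by a Unique-SAT instance, and conclude that statistically secure approximate obfuscation and one-way functions together collapse the polynomial hierarchy. Corollary 3 can also be obtained by their argument. Theorem 4 extends that argument to generators, which choose for themselves where to be correct.

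Deciding satisfiability by comparing obfuscations goes back to Goldwasser and Rothblum (2007). Our reduction to NFAs follows Pitt and Warmuth (1990) and Angluin and Kharitonov (1995).

## 2 Background and Motivating Examples

We begin with the easy implications. The first uses a folklore random linear code.

**Proposition 6 (From Obfuscation to Two Colors).** *If a class of machines has an exact obfuscator that is strictly or computationally independent, then a two-color annotator with the same kind of independence makes the class exactly identifiable.*

*Proof.* Run the obfuscator on $M$ with coins $\sigma$. Pad its output to a vector $o\in\mathbb F_2^d$, where $d>\lambda$ is a fixed polynomial in $\lambda$. Identify $\mathbb F_2^d$ with the field of size $2^d$, and embed $\{0,1\}^{\le n}$ in it. Put $T=d+\lambda$, and let $\rho$ describe a uniformly random polynomial $g$ of degree less than $T$ over this field. Define
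$$c_M(x)=\langle g(x),o\rangle \bmod 2 .$$
This coloring is computed from $\rho$ and $o$ alone, so it inherits the independence of the obfuscator.

If $|S|<T$, then $S=L(M)$, and the learner outputs a circuit for $S$. Otherwise, take $T$ distinct strings of $S$. Their vectors $g(x)$ are independent and uniform, so they span $\mathbb F_2^d$ except with probability at most $2^{d-T}=2^{-\lambda}$. Gaussian elimination then recovers $o$. ∎

**Proposition 7 (From Learning to Approximate Obfuscation).** *Exact identifiability implies weak learnability. Moreover, if a strictly or computationally independent annotator makes circuits weakly learnable, then circuits have an approximate obfuscator with the same kind of independence.*

*Proof.* For the first claim, draw $10T$ samples and let $S$ be the set of accepted ones. If $|S|\ge T$, run the identifier, which fails with negligible probability. Otherwise output a circuit for $S$. This second branch errs on a test point only if the $10T+1$ draws contain at most $T$ distinct accepted strings, and the test point is one of these and occurs once. By symmetry among the draws, this has probability at most $T/(10T+1)<1/10$.

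For the second claim, the obfuscator samples $\rho,\sigma$, runs the learner, answers its queries using the input circuit and the annotator, and outputs the hypothesis. Equivalent circuits give the same answers to membership queries. Under strict independence they also give the same colors, and hence the same output, except with negligible probability. Under computational independence, a distinguisher for the outputs becomes a distinguisher for the colorings: it runs the learner itself, and answers membership queries with a hardwired copy of either circuit. ∎

The remaining step is from approximate to exact. Repetition and random shifts do not accomplish it.

**Example 8 (A Learner Can Ignore Rare Strings).** Suppose that iO exists. Consider an obfuscator that tests its input on $\lambda$ random strings. It outputs the zero circuit if none is accepted, and applies iO otherwise. It is computationally independent, and its error on a uniform string is $O(1/\lambda)$. Yet it erases a one-string language with overwhelming probability when $n$ is large, however that string is shifted.

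We will therefore hide the rare strings inside a pseudorandom language. A *puncturable pseudorandom function* (PRF) is an efficiently computable keyed family $F_K$, together with an efficient procedure that derives a key $K\{x^*\}$ from $K$ and a point $x^*$. The derived key computes $F_K(x)$ for every $x\ne x^*$. For any $x^*$ chosen independently of $K$, the value $F_K(x^*)$ is indistinguishable from uniform given $x^*$ and $K\{x^*\}$.

If one-way functions exist, so do puncturable PRFs with any polynomial input and output lengths (Goldreich et al., 1986; Håstad et al., 1999; Boneh and Waters, 2013; Kiayias et al., 2013; Boyle et al., 2014).

## 3 The Exactness Lemma

We now prove Lemma 2, derive Theorem 1 and Corollary 3, and then turn to generation.

**Lemma 2 (restated).** *If one-way functions exist, a strictly or computationally independent approximate obfuscator for circuits yields an exact obfuscator with the same kind of independence.*

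The idea is to store each value $C(x)$ at a secret address $E(x)$ in an otherwise pseudorandom truth table. The addresses form an exponentially small fraction of the table. However, for any one address, there is an equivalent circuit in which it looks like an ordinary random position. The approximate obfuscator must treat the two circuits alike. Its accuracy guarantee for random positions therefore applies at that address.

*Proof.* Let $W$ be the approximate obfuscator, with advantage $1/p$. In either case of the lemma, $W$ is computationally independent. Let $C$ have $n$ inputs and size at most $\lambda$, and put $m=n+\lambda$.

**Construction.** Sample puncturable PRF keys $K_0,K_1,K_2$ with security parameter $\lambda$, and a uniform matrix $A\in\mathbb F_2^{m\times n}$. Define
$$
\begin{aligned}
f_0&:\{0,1\}^n\to\{0,1\}^m, & f_0(x)&=F_{K_0}(x)\oplus Ax,\\
f_1&:\{0,1\}^m\to\{0,1\}^n, & f_1(u)&=F_{K_1}(u),\\
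f_2&:\{0,1\}^{m+n}\to\{0,1\}, & f_2(y)&=F_{K_2}(y).
\end{aligned}
$$
The address of $x$ is
$$E(x)=\big(f_0(x),\ x\oplus f_1(f_0(x))\big).$$
Let $P_C$ be the circuit that, on input $y=(u,v)$, computes $x=v\oplus f_1(u)$ and returns
$$
P_C(y)=\begin{cases} f_2(y)\oplus C(x) & \text{if } f_0(x)=u,\\ f_2(y)&\text{otherwise.}\end{cases}
$$
For every $x$ we then have
$$P_C(E(x))=f_2(E(x))\oplus C(x). \tag{1}$$

Let $\Lambda\ge\lambda$ be a fixed polynomial in $\lambda$ that bounds the sizes of all circuits given to $W$ in this proof. We always run $W$ with parameter $\Lambda$. One *round* samples the keys and the matrix, computes $h\leftarrow W(P_C)$, and forms the circuit
$$V(x)=h(E(x))\oplus f_2(E(x)).$$
The new obfuscator outputs the majority of $R$ independent rounds, where $R$ is the least odd integer above $4\lambda\,p(\Lambda)^2$. The keys appear in its output in the clear.

**Independence.** If $C$ and $C'$ are equivalent, then $P_C$ and $P_{C'}$ are equivalent for every choice of keys and matrix. The output depends on $C$ only through the $R$ calls to $W$. Computational independence follows by a hybrid argument over these calls, and strict independence follows by a union bound.

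**Correctness of one round.** We claim that for all large $\lambda$, every $C$ and every $x^*$,
$$\Pr[V(x^*)=C(x^*)]\ \ge\ \frac12+\frac1{2p(\Lambda)}. \tag{2}$$
For each $\lambda$, fix a pair $(C,x^*)$ minimizing the left side. The reductions below receive this pair as advice.

We consider seven experiments. Each produces a circuit $Q$, a point $y^*=(u^*,v^*)$ and a bit $\beta$. It *succeeds* if $h\leftarrow W(Q)$ satisfies $h(y^*)=\beta$. We show that consecutive success probabilities differ negligibly.

*Experiment 0.* Take $Q=P_C$, $y^*=E(x^*)$ and $\beta=f_2(y^*)\oplus C(x^*)$. The success probability is the left side of (2).

*Experiment 1.* Keep $y^*$ and $\beta$. Let $Q$ be the circuit $Q^*$ that applies the first applicable rule below to its input $y=(u,v)$.

1. If $y=y^*$, return $\beta$.
2. If $u=u^*$, return $f_2(y)$.
3. If $x=v\oplus f_1(u)$ satisfies $x\ne x^*$ and $f_0(x)=u$, return $f_2(y)\oplus C(x)$.
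4. Return $f_2(y)$.

These rules never need $f_0(x^*)$, $f_1(u^*)$ or $f_2(y^*)$. We therefore build $Q^*$ from
$$C,\quad x^*,\quad y^*,\quad \beta,\quad A,\quad K_0\{x^*\},\quad K_1\{u^*\},\quad K_2\{y^*\}.$$

For $x\ne x^*$, the vector $A(x\oplus x^*)$ is uniform and independent of $K_0$. So, except with probability $2^{n-m}=2^{-\lambda}$, no $x\ne x^*$ has $f_0(x)=u^*$. In that event $Q^*$ is equivalent to $P_C$:

- At $y^*$, the circuits agree by (1).
- If $u=u^*$ and $v\ne v^*$, then $x\neq x^*$, so $f_0(x)\ne u$. Both circuits return $f_2(y)$.
- If $u\ne u^*$ and $x=x^*$, then $f_0(x)=u^*\ne u$. Both circuits return $f_2(y)$.
- On all remaining inputs, the circuits follow the same rule.

Condition on the keys and the matrix, and apply the independence of $W$ to the test $h(y^*)=\beta$. The success probability changes negligibly.

*Experiment 2.* Choose $u^*$ uniformly. As before, set $v^*=x^*\oplus f_1(u^*)$ and $\beta=f_2(y^*)\oplus C(x^*)$, and build $Q^*$. A PRF adversary holding $K_0\{x^*\}$ and a challenge $t$ can run the whole experiment with $u^*=t\oplus Ax^*$. A real challenge gives Experiment 1, and a uniform challenge gives Experiment 2.

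*Experiment 3.* Choose $v^*$ uniformly too. The point $u^*$ is independent of $K_1$. An adversary holding $K_1\{u^*\}$ and a challenge $t$ can set $v^*=x^*\oplus t$, which gives Experiment 2 or Experiment 3.

*Experiments 4 and 5.* In Experiment 4, choose $\beta$ uniformly. In Experiment 5, set $\beta=f_2(y^*)$. The point $y^*$ is independent of $K_2$, and everything other than $\beta$ uses only $K_2\{y^*\}$. For a challenge $t$, setting $\beta=t\oplus C(x^*)$ links Experiments 3 and 4. Setting $\beta=t$ links Experiments 5 and 4.

*Experiment 6.* Let $C^\circ$ agree with $C$ except that $C^\circ(x^*)=0$. Take $Q=P_{C^\circ}$, a uniform $y^*$, and $\beta=P_{C^\circ}(y^*)$. Except with probability $2^{-\lambda}$, the uniform string $u^*$ lies outside the image of $f_0$. Then $P_{C^\circ}$ equals $f_2$ on all inputs with $u=u^*$, as does the circuit $Q^*$ of Experiment 5. On the other inputs the two circuits agree by the definition of $C^\circ$. So they are equivalent, and the two values of $\beta$ coincide. The independence of $W$ applies again.

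In Experiment 6, the point $y^*$ is uniform and independent of $Q$, and $\beta=Q(y^*)$. The success probability is thus at least $\frac12+\frac1{p(\Lambda)}$. This proves (2).

**Amplification.** By (2) and Hoeffding's inequality, the majority errs on a given input with probability at most $\exp(-R/(2p(\Lambda)^2))\le e^{-2\lambda}$. There are at most $2^\lambda$ inputs, so the output is equivalent to $C$ except with probability $2^{-\lambda}$. ∎

*Proof of Theorem 1.* Statement 1 implies statement 2 by Proposition 7 and Lemma 2. Statement 2 implies statement 3 by Proposition 6. Statement 3 implies statement 1 by Proposition 7. ∎

*Proof of Corollary 3.* Such an annotator would give a strictly independent exact obfuscator, by Proposition 7 and Lemma 2. Run it with the same parameter and coins on a 3-CNF formula $\varphi$ and on the zero circuit with the same inputs. If $\varphi$ is unsatisfiable, the outputs are equal with overwhelming probability, by independence. If $\varphi$ is satisfiable, they differ with overwhelming probability, by exactness. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, and one-way functions do not exist. ∎

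### 3.1 Extension to Generation

The randomized Exponential Time Hypothesis (ETH) states that, for some $\eta>0$, 3-SAT on $\ell$ variables has no bounded-error algorithm running in time $O(2^{\eta\ell})$ (cf. Impagliazzo and Paturi, 2001). We use two further standard results.

- **Isolation** (Valiant and Vazirani, 1986). Adding random affine constraints to a satisfiable formula on $\ell$ variables leaves exactly one solution with probability $\Omega(1/\ell)$.
- **Strong extractors** (Guruswami, Umans and Vadhan, 2009). Fix $\varepsilon>0$. For all large $\ell$ and all $r\ge2\ell$, there is a map $\mathrm{Ext}:\{0,1\}^r\times[D]\to\{0,1\}^\ell$ with the following property. If $Y$ is uniform on at least $2^{2\ell}$ strings and $i$ is uniform, then $(i,\mathrm{Ext}(Y,i))$ is within statistical distance $\varepsilon$ of uniform. Both $D$ and the evaluation time are bounded by polynomials in $r$ that do not depend on $\ell$.

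A generator may confine itself to a tiny part of the domain, so a randomly placed address will not test it. Instead, we make membership depend on a polynomial-size table, indexed through an extractor. A generator that spreads its mass over many strings must then rely on typical entries of this table. We show that strict traces cannot convey a typical entry.

*Proof of Theorem 4.* We may assume $\gamma<1$. Put $\varepsilon=\gamma/2$. For a large integer $r$, put $\ell=\lceil c\log_2 r\rceil$, where the integer $c$ will be chosen below. Let
$$\Omega=[D]\times\{0,1\}^\ell,\qquad N=|\Omega|.$$
For a table $F:\Omega\to\{0,1\}$, define
$$L_F=\Big\{(y,b)\in\{0,1\}^r\times\{0,1\}\ :\ b=\bigoplus_{i\in[D]}F\big(i,\mathrm{Ext}(y,i)\big)\Big\}.$$
This language contains exactly half of the strings of length $n=r+1$. Let $\chi_F$ be $+1$ on $L_F$ and $-1$ elsewhere. For $w\in\Omega$, let $F^w$ be $F$ with the entry at $w$ flipped.

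Let $F_K$ be a one-bit puncturable PRF with security parameter $r$, with the elements of $\Omega$ padded to $r$ bits. Every table below is computed from one key or punctured key and an additional circuit of size $O(r)$. So, for large $r$, all the corresponding languages have circuits of size at most $\lambda=r^{b_0}$, where $b_0$ does not depend on $c$. Building such a circuit and running the annotator and learner on it takes time at most $r^{b_1}$, where $b_1$ does not depend on $c$ either. Fix $c>2b_1/\eta$.

Write $G[F]$ for the generator obtained for $L_F$. When we compare two runs, we use the same coins for both. By strict independence, the choice of circuit for $L_F$ affects $G[F]$ only with negligible probability. Below, $F=F_K$ for a random key $K$, and $w$ is uniform in $\Omega$.

**Step 1: A typical entry does not affect the generator.** Let
$$\delta(r)=\Pr\big[G[F]\ne G[F^w]\big],$$
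where generators are compared as strings. We claim that $\delta(r)\le\varepsilon^2$ for infinitely many $r$.

Suppose not. Given a circuit $\varphi$ with $\ell$ inputs and size $\mathrm{poly}(\ell)$, sample $K$, an index $i\in[D]$ and a shift $s\in\{0,1\}^\ell$. Define
$$F'(j,z)=F(j,z)\oplus\big(\mathbf 1[j=i]\wedge\varphi(z\oplus s)\big),$$
and accept if $G[F]\ne G[F']$.

If $\varphi$ is unsatisfiable, then $F'=F$, and we accept with negligible probability. If $\varphi$ has exactly one solution, then $F'=F^w$ for a uniform $w$, and we accept with probability at least $\varepsilon^2-o(1)$. With isolation and $O(\ell)$ repetitions, this decides 3-SAT on $\ell$ variables in time
$$r^{b_1}\,\mathrm{poly}(\ell)\le 2^{\eta\ell/2}\,\mathrm{poly}(\ell).$$
Every large $\ell$ equals $\lceil c\log_2r\rceil$ for some $r$, so this contradicts ETH. From now on, consider only those $r$ with $\delta(r)\le\varepsilon^2$.

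**Step 2: The generator gains nothing from a typical entry.** For a table $B$, a generator $G$ and $w=(i,z)$, define
$$
\mu_G(w)=\frac1D\Pr_{(y,b)\sim G}[\mathrm{Ext}(y,i)=z],\qquad
\nu_{B,G}(w)=\frac1D\mathop{\mathbb E}_{(y,b)\sim G}\big[\mathbf 1[\mathrm{Ext}(y,i)=z]\,\chi_B(y,b)\big].
$$
Then $|\nu_{B,G}(w)|\le\mu_G(w)$. With hallucination measured against $L_B$,
$$\sum_w\mu_G(w)=1,\qquad \sum_w\nu_{B,G}(w)=1-2\,\mathrm{hall}(G). \tag{3}$$
Let $\psi$ clip a real number to $[-1/\varepsilon,1/\varepsilon]$. This function is odd and 1-Lipschitz. Put
$$\alpha_0=\mathbb E\,\psi\big(N\nu_{F,G[F]}(w)\big),\qquad \alpha_1=\mathbb E\,\psi\big(N\nu_{F^w,G[F^w]}(w)\big).$$

Flipping the entry $w=(i,z)$ reverses membership for every $(y,b)$ with $\mathrm{Ext}(y,i)=z$. Thus $\nu_{F^w,G}(w)=-\nu_{F,G}(w)$ for every fixed $G$. By Step 1,
$$|\alpha_0+\alpha_1|\le 2\delta(r)/\varepsilon\le2\varepsilon. \tag{4}$$

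On the other hand, $\alpha_0-\alpha_1=o(1)$. To see this, consider a PRF adversary given $w$, $K\{w\}$ and a challenge bit. It builds a circuit for the table $B$ that holds the challenge at $w$ and agrees with $F$ elsewhere, and it computes $G[B]$. It then estimates $N\nu_{B,G[B]}(w)$ from $r2^{2\ell}$ samples. Each sampled term has magnitude at most $2^\ell$, so the expected error is at most $r^{-1/2}$. If $Z$ is the estimate, the adversary accepts with probability $(1+\varepsilon\psi(Z))/2$.

This takes polynomial time, since $c$ is a constant. The mean of $\psi(Z)$ is $\alpha_0+o(1)$ for a real challenge, and $(\alpha_0+\alpha_1)/2+o(1)$ for a uniform one. PRF security gives $\alpha_0-\alpha_1=o(1)$. Together with (4), we obtain
$$\alpha_0\le\varepsilon+o(1). \tag{5}$$

**Step 3: Only frequent strings escape the bound.** Fix $F$ and $G$, and let
$$X=\{w:\mu_G(w)>1/(\varepsilon N)\}.$$
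By (3), $|X|\le\varepsilon N$. Clipping leaves $N\nu_{F,G}(w)$ unchanged outside $X$, and changes it by at most $N\mu_G(w)$ inside $X$. Therefore
$$1-2\,\mathrm{hall}(G)\le\frac1N\sum_w\psi\big(N\nu_{F,G}(w)\big)+\mu_G(X). \tag{6}$$

Call $y$ *exceptional* if $(i,\mathrm{Ext}(y,i))\in X$ for more than a $2\varepsilon$ fraction of the indices $i$. There are fewer than $2^{2\ell}$ exceptional $y$, since otherwise the uniform distribution on them would violate the extractor guarantee. They account for at most $2^{2\ell+1}\le\lambda^a$ strings $(y,b)$, where $a=2c+1$. Hence
$$\mu_G(X)\le\mathrm{top}_{\lambda^a}(G)+2\varepsilon. \tag{7}$$

Take expectations in (6) with $G=G[F]$, and apply (5) and (7):
$$1-2\,\mathbb E[\mathrm{hall}(G)]-\mathbb E[\mathrm{top}_{\lambda^a}(G)]\le3\varepsilon+o(1)\le2\gamma .$$
Some fixed key $K$ satisfies the same inequality, and its circuit proves the theorem. ∎

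## 4 Traces for Regular Languages

We first make the assumptions of Theorem 5 precise. A puncturable PRF is *in $\mathsf{NC}^1$* if, from any key or punctured key, one can efficiently build an evaluation circuit of fan-in two and depth $O(\log\lambda)$. We assume this for all polynomial input and output lengths. The assumption is common in work on obfuscation, where it is instantiated from lattice problems (Boneh et al., 2013; Brakerski and Vaikuntanathan, 2015; Canetti et al., 2015).

We use two known theorems.

- **Branching programs** (Barrington, 1989). A circuit of fan-in two and depth $d$ can be converted into a width-5 branching program of length $4^d$, in time polynomial in its size and $4^d$. Each instruction reads one input bit.
- **Bootstrapping** (Garg et al., 2013). Suppose that, for every constant $e$, iO exists for circuits of size at most $\lambda$ and depth at most $e\log\lambda$. Suppose also that a perfectly correct leveled fully homomorphic encryption scheme with decryption in $\mathsf{NC}^1$ exists. Then iO exists for all circuits.

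The bootstrapping construction calls the given obfuscator once, and its security proof uses only indistinguishability. So a negligible probability of incorrect output simply carries over.

**Theorem 5 (restated).** *DFAs are exactly identifiable with a strictly independent two-color annotator. Given puncturable PRFs in $\mathsf{NC}^1$, no strictly independent annotator makes NFAs weakly learnable. Given also the encryption scheme above, the equivalence of Theorem 1 holds for NFAs.*

A small automaton can simulate a shallow circuit if the input is repeated many times. Its behavior on strings that are not repetitions may reveal how the circuit was written. Nondeterminism removes this dependence, because a small NFA can accept all such strings.

*Proof.* **Part 1.** Minimize the DFA, number its states in breadth-first order from the initial state, and output a circuit simulating it on strings of length $n$. The result depends only on $n$ and the language. This is a strictly independent exact obfuscator, so Proposition 6 applies.

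**From NFAs to shallow circuits.** Fix a depth bound $d=O(\log\lambda)$ and put $J=4^d$. Let $P$ be a polynomial-size circuit of depth at most $d$ on $q$ inputs. Convert it into a branching program of length exactly $J$, padding with identity instructions.

Build a layered automaton that reads $J$ blocks of $q$ bits, and executes instruction $j$ on the appropriate bit of block $j$. It has $O(qJ)$ states, and it accepts the repetition $y^J$ exactly when $P(y)=1$.

Take its union with an NFA that accepts a string $w$ of length $qJ$ whenever $w_i\ne w_{i+q}$ for some $i$. This NFA guesses $i$ and has $O((qJ)^2)$ states. The union $N_P$ has language
$$\big\{w\in\{0,1\}^{qJ}: w\text{ is not of the form }y^J\big\}\ \cup\ \big\{y^J:P(y)=1\big\}.$$
In particular, equivalent circuits give equivalent NFAs.

Now suppose that a strictly or computationally independent annotator makes NFAs weakly learnable. Given $P$, run the annotator and the learner on $N_P$, with a fixed polynomial size bound and with samples $y^J$ for uniform $y$. If the learner returns $h$, output the circuit $y\mapsto h(y^J)$. As in Proposition 7, this is an approximate obfuscator for depth-$d$ circuits, with the same kind of independence as the annotator.

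The proof of Lemma 2 applies $W$ only to $P_C$, $Q^*$ and $P_{C^\circ}$. Each of these is a composition of $C$ with a constant number of PRF evaluations, matrix-vector products, equality tests and bitwise operations. If $C$ has depth at most $e\log\lambda$ and the PRFs are in $\mathsf{NC}^1$, all three have depth $O(\log\lambda)$. Choose $d$ to bound these depths. The lemma's proof then gives an exact obfuscator for depth $e\log\lambda$, for every constant $e$, again with the same kind of independence.

**Part 2.** A 3-CNF formula has logarithmic depth. In the strict case, the proof of Corollary 3 therefore gives $\mathsf{NP}\subseteq\mathsf{BPP}$, contradicting the security of the PRF.

**Part 3.** In the computational case, bootstrapping gives iO for all circuits. Conversely, given iO, convert an NFA to a circuit within a fixed polynomial size bound and obfuscate it. Proposition 6 gives exact identification with two colors, and Proposition 7 gives weak learning. ∎

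## 5 Conclusion and Discussion

For identification in the limit, machine independence costs nothing. Under our cryptographic assumptions, the picture changes once the annotator and the learner must both be efficient. Traces that are functions of the language cannot make circuits or NFAs weakly learnable. Traces that only appear to be functions of the language can do so exactly when obfuscation is possible, and then two colors are enough.

Our lower bounds are worst-case statements, and they use independence across all machines in the class. They leave room for useful annotations of restricted families, as the case of DFAs shows. Some hardness assumption is unavoidable in Corollary 3, since if circuits are learnable without help, the constant coloring is a valid annotator.

Several questions remain. Does efficient *generation* from computationally independent traces already imply iO? Our conversion needs to evaluate a hypothesis at a chosen address, which a generator does not allow. Can a strictly independent annotator for all circuits ever help a learner more than membership queries do, on some subclass of targets? This is related to the complexity-theoretic analogue of Rice's theorem proposed by Barak et al. (2001). Finally, we do not know whether strict traces can make DNF formulas learnable under every distribution.
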